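# OPTIMALITY CONDITIONS FOR MONOTONE EVOLUTION EQUATIONS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Papageorgiou's necessary and sufficient conditions for Lagrange problems with strongly monotone dynamics and convex endpoint constraints are false as printed, in both directions. We give a short proof of a corrected theorem. Under a directional differentiability hypothesis at the optimal pair, necessity holds with a cost multiplier $\lambda\ge0$; it follows from one energy inequality and one separation. The value $\lambda=0$ is excluded exactly when a linearized Slater condition holds. Sufficiency holds when $\lambda=1$ and the Hamiltonian is convex. Scalar examples show that none of the corrections can be omitted.

AMS No.: 49K20, 49K27

KEYWORDS: evolution triple, monotone operator, adjoint equation, minimum principle, normality

## 1. INTRODUCTION

Lions developed optimality conditions for linear distributed systems in [6], and in [7] he let the initial state range over a set. Nonlinear versions were studied in [10], [11] by the method of Dubovitskii and Milyutin [2], and Ledzewicz [4], [5] treated terminal data and abnormal problems. For dynamics nonlinear in both state and control, Theorem 3.2 of Papageorgiou [12] asserts that a pair is optimal if and only if an adjoint state satisfies two minimum principles.

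**That theorem cannot be proved as printed, because both implications are false** (see Section 4). We prove it with the following four corrections.

1. A sign in the minimum principle is reversed.
2. For necessity, differentiation under the integral sign must be justified. We assume less than the proof in [12] uses, and we verify our assumption from pointwise conditions on the data.
3. The cost receives a multiplier $\lambda\ge 0$, which can be taken to be $1$ under a linearized Slater condition.
4. For sufficiency, the Hamiltonian is assumed convex.

The remaining hypotheses are those of [12] or weaker ones.

The proof compares a perturbed state directly with its linear approximation, using monotonicity, and then separates two convex sets in the Hilbert space of costs and endpoints. It needs no Dubovitskii–Milyutin theory, Lyusternik theorem, measurable selections or functionals on $L^\infty$, all of which occur in [12].

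Two recent works are close to ours. Ciotir, Forcadel, Visconti and Zidani [1] treat monotone stochastic equations with a fixed initial state and a free terminal state. Their Proposition 3.3 estimates the same remainder as our Step 1, by averaging bounded, strongly continuous derivatives along the perturbed states. Liu, Lü, Zhang and Zhang [8] handle more general constraints by Ekeland's principle, which calls for variations at nearby points and a limit of approximate multipliers. Our argument linearizes at one pair only and obtains the multiplier without a limit.

The ingredients are known. Convex variations and adjoint states are as in [6]. Separation in the image space and Slater-type qualifications are classical; see the survey in [8], and see [3] for a direct proof and normality results in the semigroup setting. Deriving differentiability from stability, without the implicit function theorem, is the theme of Wachsmuth [13]. The sufficiency argument is Mangasarian's [9]. Our contribution is the corrected statement, the counterexamples, and the short proof assembled from these ideas.

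## 2. PRELIMINARIES

Throughout, $T=[0,b]$ and $X\subseteq H\subseteq X^*$ is an evolution triple. Thus $X$ is a separable reflexive Banach space, continuously and densely embedded in a Hilbert space $H$. The three norms are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ pairs $X^*$ with $X$. Controls take values in a separable Banach space $Y$. We write $(\cdot,\cdot)$ both for the inner product of $H$ and for the pairing of $Y^*$ with $Y$. Put
$$W(T)=\{y\in L^2(X):\dot y\in L^2(X^*)\},\qquad \gamma y=(y(0),y(b)).$$
We use two textbook facts about evolution equations.

**(F1)** [14, Proposition 23.23]. We have $W(T)\subseteq C(T,H)$, and for $y,z\in W(T)$ and $t\in T$,
$$(y(t),z(t))-(y(0),z(0))=\int_0^t\big(\langle\dot y,z\rangle+\langle\dot z,y\rangle\big)\,ds.$$

**(F2)** [14, Theorem 30.A]. Let $B:T\times X\to X^*$ be measurable in $t$ and continuous in $y$. Suppose that for almost all $t$ and all $y,y'$,
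$$\langle B(t,y)-B(t,y'),y-y'\rangle\ge\theta\|y-y'\|^2,\qquad \|B(t,y)\|_*\le a_1(t)+a_2\|y\|,$$
where $\theta,a_2>0$ and $a_1\in L^2(T)$. Then for each $f\in L^2(X^*)$ and $y_0\in H$, the problem $\dot y+B(t,y)=f$, $y(0)=y_0$, has exactly one solution in $W(T)$.

The coercivity required in [14] is obtained by subtracting $B(t,0)$ from both sides of the equation.

## 3. OPTIMALITY CONDITIONS

Let $S_U$ be the set of measurable $u:T\to Y$ with $u(t)\in U(t)$ a.e. The problem is
$$\left\{\begin{array}{c}J(x,u)=\displaystyle\int_0^bL(t,x(t),u(t))\,dt\to\inf,\\[2mm] \dot x(t)+A(t,x(t),u(t))=0\ \text{ a.e.},\\[1mm] x\in W(T),\quad \gamma x\in C,\quad u\in S_U.\end{array}\right.\tag{1}$$
Fix an admissible pair $(x,u)$. When their arguments are omitted, the derivatives $A_x,A_u,L_x,L_u$ are evaluated at $(t,x(t),u(t))$. The following five hypotheses are in force throughout this section.

**H(A):** $A:T\times X\times Y\to X^*$ is measurable in $t$, and continuous and Gâteaux differentiable on $X\times Y$. For almost all $t$, all $y,y'\in X$ and all $w\in U(t)$,
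$$\langle A(t,y,w)-A(t,y',w),y-y'\rangle\ge\theta\|y-y'\|^2,\qquad\|A(t,y,w)\|_*\le a_1(t)+a_2\|y\|,$$
where $\theta,a_2>0$ and $a_1\in L^2(T)$.

**H(L):** $L:T\times H\times Y\to\mathbb R$ is measurable in $t$, and continuous and Gâteaux differentiable on $H\times Y$. The functional $J$ is finite on $C(T,H)\times S_U$.

**H(U):** For almost all $t$, the set $U(t)$ is convex, has nonempty interior and lies in a fixed ball of $Y$. For each $w\in Y$, the set $\{t:w\in U(t)\}$ is measurable.

**H(C):** $C\subseteq H\times H$ is convex and $\operatorname{int}C\ne\emptyset$.

**H(P):** Along $(x,u)$, the operator norms of $A_x$ and $A_u$ are essentially bounded, $L_x\in L^2(H)$, and $L_u\in L^1(Y^*)$.

All five follow from the assumptions of [12, Theorem 3.2]. Define the linearized cost and the convex set of linearized trajectories by
$$j(h,v)=\int_0^b\big((L_x,h)+(L_u,v)\big)\,dt,$$
$$K=\{(h,v)\in W(T)\times(S_U-u):\ \dot h+A_xh+A_uv=0\}.$$
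The next two conditions are assumed only where we say so.

**H(S):** There is $(h,v)\in K$ with $\gamma(x+h)\in\operatorname{int}C$.

**H(D):** For every $(h,v)\in K$, as $\varepsilon\downarrow0$:

(a) the remainder $r_\varepsilon=A(\cdot,x+\varepsilon h,u+\varepsilon v)-A(\cdot,x,u)-\varepsilon(A_xh+A_uv)$ is $o(\varepsilon)$ in $L^2(X^*)$;

(b) $\limsup\varepsilon^{-1}[J(x+\varepsilon h_\varepsilon,u+\varepsilon v)-J(x,u)]\le j(h,v)$ whenever $h_\varepsilon\to h$ in $C(T,H)$.

The proof in [12] treats the superposition operator of $A$ as continuously Fréchet differentiable from $W(T)\times L^\infty(Y)$ to $L^2(X^*)$, and it treats the cost as convex. Neither property follows from the hypotheses stated there. The first implies (a). The next proposition shows that a convex integrand gives (b), and supplies other pointwise criteria.

**PROPOSITION 3.1** *Let each condition below be understood for almost all $t$ and all $w\in U(t)$.*

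(i) *H(D)(a) holds if, for some constant $\eta$ and all $y\in X$,*
$$\|A_x(t,y,w)\|\le\eta,\qquad\|A_u(t,y,w)\|\le\eta(1+\|y\|).\tag{2}$$

(ii) *H(D)(b) holds if $L(t,\cdot,\cdot)$ is convex.*

(iii) *H(D)(b) also holds if there are $\rho>0$ and $k\in L^1(T)$ such that $|L_x(t,y,w)|+\|L_u(t,y,w)\|\le k(t)$ for $|y-x(t)|\le\rho$.*

*Proof.* (i) The quotients $r_\varepsilon/\varepsilon$ tend to zero pointwise. By the mean value inequality and the boundedness of $v$, their norms are at most a constant times $1+\|x(t)\|+\|h(t)\|$. Apply dominated convergence.

(ii) For $w\in S_U$, the functional $J(\cdot,w)$ is finite and convex on the Banach space $C(T,H)$. It is lower semicontinuous, by Fatou's lemma applied to $L$ minus its tangent at $(x(t),u(t))$. Hence it is continuous. For $0<\varepsilon\le\delta\le1$, convexity gives
$$\frac{J(x+\varepsilon h_\varepsilon,u+\varepsilon v)-J(x,u)}{\varepsilon}\le\frac{J(x+\delta h_\varepsilon,u+\delta v)-J(x,u)}{\delta}.$$
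Let $\varepsilon\downarrow0$ using continuity, and then $\delta\downarrow0$ using monotone convergence.

(iii) For small $\varepsilon$, replacing $h_\varepsilon$ by $h$ changes the quotient in (b) by at most $\|k\|_{L^1}\|h_\varepsilon-h\|_{C(T,H)}$. The resulting quotient tends to $j(h,v)$ by dominated convergence. *Q.E.D.*

A *multiplier* for $(x,u)$ is a nonzero pair $(\lambda,p)\in[0,\infty)\times W(T)$ that satisfies the adjoint equation and the two minimum principles:
$$-\dot p+A_x^*p+\lambda L_x=0\quad\text{a.e.},\tag{3}$$
$$(\lambda L_u+A_u^*p(t),\,w-u(t))\ge0\quad\text{for all }w\in U(t),\text{ for almost all }t,\tag{4}$$
$$(p(b),c_2-x(b))-(p(0),c_1-x(0))\ge0\quad\text{for all }(c_1,c_2)\in C.\tag{5}$$
The conditions printed in [12] are these, with $\lambda=1$ and with $-A_u^*p$ in place of $A_u^*p$.

**THEOREM 3.2** *Assume H(A), H(L), H(U), H(C) and H(P).*

(i) *If $(x,u)$ is optimal and H(D) holds, then $(x,u)$ has a multiplier.*

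(ii) *A multiplier with $\lambda=0$ exists if and only if H(S) fails. Thus, under H(S), every multiplier can be scaled to have $\lambda=1$.*

(iii) *Suppose that $(1,p)$ is a multiplier and that the Hamiltonian*
$$(y,w)\mapsto L(t,y,w)+\langle A(t,y,w),p(t)\rangle$$
*is convex on $X\times U(t)$ for almost all $t$. Then $(x,u)$ is optimal.*

*Proof.* Taking difference quotients in H(A) gives $\langle A_xy,y\rangle\ge\theta\|y\|^2$. It also shows that $A_x$ and $A_u$, applied to measurable functions, give measurable functions. The same holds for $A_x^*$ because $X^*$ is separable. So (F2) solves the linearized equation for any $v\in S_U-u$ and any $h(0)\in H$. After time reversal, it solves (3) uniquely for any $p(b)\in H$.

If $p$ solves (3) and $g=\lambda L_u+A_u^*p$, then (F1) gives
$$\lambda j(h,v)=(p(b),h(b))-(p(0),h(0))+\int_0^b(g,v)\,dt\qquad\text{for all }(h,v)\in K.\tag{6}$$

(i) *Step 1: if $(h,v)\in K$ and $\gamma(x+h)\in\operatorname{int}C$, then $j(h,v)\ge0$.*

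For $0<\varepsilon\le1$, put $u_\varepsilon=u+\varepsilon v\in S_U$. By (F2), this control has a state $x_\varepsilon$ starting at $x(0)+\varepsilon h(0)$. The difference $d=x_\varepsilon-x-\varepsilon h$ satisfies
$$\dot d+A(t,x_\varepsilon,u_\varepsilon)-A(t,x+\varepsilon h,u_\varepsilon)=-r_\varepsilon,\qquad d(0)=0.$$
Pair this equation with $d$. By monotonicity, (F1) and H(D)(a),
$$\tfrac12|d(t)|^2\le\int_0^t\big(\|r_\varepsilon\|_*\|d\|-\theta\|d\|^2\big)\,ds\le\frac1{4\theta}\|r_\varepsilon\|^2_{L^2(X^*)}=o(\varepsilon^2).$$
Hence $h_\varepsilon=(x_\varepsilon-x)/\varepsilon\to h$ in $C(T,H)$. For small $\varepsilon$ we therefore have $\gamma(x+h_\varepsilon)\in C$, and so
$$\gamma x_\varepsilon=(1-\varepsilon)\gamma x+\varepsilon\gamma(x+h_\varepsilon)\in C.$$
Thus $(x_\varepsilon,u_\varepsilon)$ is admissible and $J(x_\varepsilon,u_\varepsilon)\ge J(x,u)$. Now H(D)(b) gives $j(h,v)\ge0$.

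*Step 2: separation.* By Step 1, the nonempty convex set
$$M=\{(j(h,v),\gamma(x+h)):(h,v)\in K\}\subseteq\mathbb R\times H\times H$$
misses the open convex set $O=(-\infty,0)\times\operatorname{int}C$. So there is a nonzero functional
$$\ell(s,c_1,c_2)=\lambda s+(q_1,c_1)-(q_2,c_2)$$
with $\inf_M\ell\ge\sup_O\ell$. Letting $s\to-\infty$ shows that $\lambda\ge0$. Since $\{0\}\times C\subseteq\overline O$, we have $\ell\ge\ell(0,c_1,c_2)$ on $M$ for every $(c_1,c_2)\in C$.

Let $p$ solve (3) with $p(b)=q_2$. By (6), the last inequality reads
$$(q_1-p(0),h(0))+\int_0^b(g,v)\,dt+(q_2,c_2-x(b))-(q_1,c_1-x(0))\ge0.$$
Here $h(0)\in H$, $v\in S_U-u$ and $c=(c_1,c_2)\in C$ vary independently.

- Taking $v=0$ and $c=\gamma x$ gives $q_1=p(0)$. Since $\ell\neq0$, it follows that $(\lambda,p)\ne0$.
- Taking $v=0$ then gives (5).
- Taking $c=\gamma x$ gives $\int_0^b(g,v)\,dt\ge0$ for all $v\in S_U-u$.

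*Step 3: localization.* Let $\{w_n\}$ be dense in $Y$, and consider the measurable sets
$$D_n=\{t:\ w_n\in U(t),\ (g(t),w_n-u(t))<0\}.$$
The choice $v=\chi_{D_n}(w_n-u)$ shows that each $D_n$ is null. For almost all $t$, the points $w_n$ lying in $U(t)$ are dense in $U(t)$, because this set is convex with nonempty interior. This proves (4).

(ii) If H(S) fails, then $M$ misses $\mathbb R\times\operatorname{int}C$. Run Steps 2 and 3 with this set as $O$. They produce a multiplier, and $\lambda=0$ because $s$ now ranges over all of $\mathbb R$.

Conversely, suppose that $(0,p)$ is a multiplier and that $(h,v)$ is as in H(S). By (6) and (4), the left side of (5) is nonpositive at the interior point $c=\gamma(x+h)$. An affine function that attains its minimum over $C$ at an interior point is constant. Hence $p(b)=0$, and so $p=0$ by uniqueness, a contradiction.

(iii) Let $(x+h,u+v)$ be admissible, so that $A(t,x+h,u+v)-A(t,x,u)=-\dot h$. By (3), the derivative of the Hamiltonian at $(x(t),u(t))$ is $(\dot p,g)$. Convexity and (4) give
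$$L(t,x+h,u+v)-L(t,x,u)-\langle\dot h,p\rangle\ge\langle\dot p,h\rangle+(g,v)\ge\langle\dot p,h\rangle.$$
Integrating, and using (F1) and (5), we obtain
$$J(x+h,u+v)-J(x,u)\ge(p(b),h(b))-(p(0),h(0))\ge0.$$
*Q.E.D.*

Combining the theorem with Proposition 3.1 gives a statement in which H(D) does not appear.

**COROLLARY 3.3** *In addition to the five standing hypotheses, assume (2) and H(S), and let $L(t,\cdot,\cdot)$ be convex. If $(x,u)$ is optimal, then (3)–(5) have a solution $p\in W(T)$ with $\lambda=1$. If moreover $A(t,\cdot,\cdot)$ is affine, the converse holds as well.*

*Remarks.* (1) H(S) holds if $C=C_1\times C_2$ and $x(b)\in\operatorname{int}C_2$, in particular when the terminal state is free. Indeed, (5) then forces $p(b)=0$, which rules out $\lambda=0$. It also holds if $A$ is linear in the state and $0\in\operatorname{int}C$: take $(h,v)=(-x,0)$.

(2) The argument in [12] excludes $\lambda=0$ by varying the terminal value independently, although $h(b)$ is determined by $h(0)$ and $v$. Its sufficiency argument appeals to convex programming, although the admissible pairs of a nonlinear system need not form a convex set.

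## 4. EXAMPLES

In Examples 4.1–4.4 we take $X=H=Y=\mathbb R$ and $b=1$. Each satisfies every hypothesis of [12, Theorem 3.2], including those we have dropped: $A$ and $L$ are $C^1$ in $(y,w)$, $A(t,y,w)y\ge y^2$ for $w\in U$, the sets $U$ and $C$ are closed, and $J$ is finite for all continuous states and $L^2$ controls. Except in Example 4.2 we have $A_u=L_u=0$ along $(x,u)$, so the sign in (4) plays no role. In the first three examples, $L$ is linear and (2) holds, so H(D) holds too.

**Example 4.1 (sufficiency fails).** Let
$$A=(1+w^2)y,\quad L=y,\quad U=[-1,1],\quad C=[1,2]\times\mathbb R.$$
The pair $x=e^{-t}$, $u=0$ satisfies (3)–(5) with $\lambda=1$ and $p=e^{t-1}-1$. Yet every constant control $w\ne0$ in $U$ has the admissible state $e^{-(1+w^2)t}$, whose cost is smaller.

**Example 4.2 (the printed sign is wrong).** Let
$$A=wy,\quad L=y,\quad U=[1,2],\quad C=[1,2]\times\mathbb R.$$
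Every admissible state is at least $e^{-2t}$, so $x=e^{-2t}$, $u=2$ is optimal. Condition (5) forces $p(1)=0$. Then (3) with $\lambda=1$ gives $p=\frac12(e^{2(t-1)}-1)$, which is negative on $[0,1)$. At $w=1$, the inequality printed in [12] reads $xp\ge0$, which is false.

**Example 4.3 (the cost multiplier can vanish).** Let
$$A=y,\quad L=y,\quad U=[-1,1],\quad C=\{c:\ ec_2\ge c_1+c_1^2\}.$$
A state $se^{-t}$ is admissible only for $s=0$, so $(x,u)=(0,0)$ is optimal. On the boundary of $C$, condition (5) says that
$$(p(1)/e-p(0))\,s+p(1)s^2/e\ge0\qquad\text{for all }s\in\mathbb R.$$
Hence $p(1)/e=p(0)$. But (3) gives $p(1)/e-p(0)=\lambda(1-1/e)$, so $\lambda=0$.

**Example 4.4 (neither half of H(D) can be dropped).** Let $\varphi\in C^1(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Terms containing $\varphi$ are set to zero at $t=0$. Take $U=[-1,1]$ and $(x,u)=(0,0)$.

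(a) Let
$$A=y+\varphi(y/t^2),\quad L=-y,\quad C=\{c:\ 0\le c_1\le\tfrac14,\ c_2\ge c_1/3\}.$$
Here H(D)(b) holds. A state $y$ with $y(0)=s\in(0,\frac14]$ is nonnegative and nonincreasing. If $y(s)>s^2$, then $y(t)>t^2$ and $\dot y\le-1$ on $(0,s]$, so $y(s)\le0$, which is absurd. Hence $y(1)\le s^2<s/3$. Thus only the zero state is admissible, and $(0,0)$ is optimal.

(b) Let
$$A=y,\quad L=-y+3\varphi(y/t),\quad C=[0,1]\times\mathbb R.$$
Here H(D)(a) holds. An admissible state $se^{-t}$ is at least $t$ on $[0,s/e]$, so its cost is at least $-s+3s/e\ge0$. Again $(0,0)$ is optimal.

In both cases $A_x=1$ and $L_x=-1$. For $h=e^{-t}/8$ we have $(h,0)\in K$, $\gamma h\in\operatorname{int}C$ and $j(h,0)<0$. Any multiplier would have $\lambda>0$ by Theorem 3.2(ii), while (5) and (6) would give $\lambda j(h,0)\ge0$. So these optimal pairs have no multiplier at all.

**Example 4.5 (a parabolic problem).** We finish with a variant, with $L^2$ controls, of the application in [12]. On a bounded domain $Z\subseteq\mathbb R^N$, with $D$ the spatial gradient, consider
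$$\left\{\begin{array}{c}\displaystyle\int_0^b\!\!\int_Z l(t,z,x,u)\,dz\,dt\to\inf,\\[2mm] \partial_tx-\operatorname{div}a(t,z,Dx,u)=0,\quad x|_{\partial Z}=0,\\[1mm] x(0)\in C_1,\quad x(b)\in C_2,\quad\|u(t)\|_{L^2(Z)}\le r(t).\end{array}\right.$$
Here $C_1,C_2\subseteq L^2(Z)$ are convex with nonempty interiors, and $r\in L^\infty(T)$ is positive. The functions $a(t,z,\xi,w)$ and $l(t,z,y,w)$ are measurable in $(t,z)$ and $C^1$ in the other variables. We also assume the following.

**H(a):** $a$ is uniformly strongly monotone in $\xi$, its derivatives in $(\xi,w)$ are bounded, and $a(\cdot,\cdot,0,0)$ is square integrable.

**H(l):** $l$ is convex in $(y,w)$, $l(\cdot,\cdot,0,0)$ is integrable, and $|l_x|+|l_u|\le k(t,z)+\eta(|y|+|w|)$ with $k\in L^2(T\times Z)$.

Take $X=H_0^1(Z)$ and $H=Y=L^2(Z)$, and set
$$\langle A(t,y,w),\psi\rangle=\int_Za(t,z,Dy,w)\cdot D\psi\,dz,\qquad L(t,y,w)=\int_Zl(t,z,y,w)\,dz.$$
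Outside a null set of times, dominated convergence shows that $A$ and $L$ are continuous and Gâteaux differentiable. The remaining standing hypotheses and (2) follow from the stated bounds and Poincaré's inequality. By Proposition 3.1 and Theorem 3.2, every optimal pair has a nonzero $(\lambda,p)\in[0,\infty)\times W(T)$ that satisfies (5), the equation
$$\partial_tp+\operatorname{div}(a_\xi^{\mathsf T}Dp)=\lambda l_x,$$
and, for almost all $t$,
$$\int_Z(\lambda l_u+a_u\cdot Dp)(w-u(t))\,dz\ge0\qquad\text{whenever }\|w\|_{L^2(Z)}\le r(t).$$
The derivatives of $a$ and $l$ are evaluated along the optimal pair. If $x(b)\in\operatorname{int}C_2$, one may take $\lambda=1$.
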